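# Pairwise MRFs That Fit on a Tensor Train Are Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy of a low-order Markov random field always has low Tensor Train (TT) ranks, but its Gibbs distribution may not. We characterize the ranks of the distribution for pairwise models and prove that low ranks make inference easy. Suppose that the number of labels and the total interaction at each variable are bounded, and that some tensor of TT-rank $R$ approximates every entry of the Gibbs tensor within a factor $\Gamma$. Then a deterministic algorithm, which is not given this tensor, computes the partition function with relative error $\varepsilon$ in time polynomial in the number of variables, $R$, $\Gamma$ and $1/\varepsilon$. The result holds on every graph, at every fixed temperature, for arbitrary unary potentials, and for any given dimension tree. Its proof shows that the logarithm of the approximate rank across a cut equals, up to constant factors and an additive logarithm, the value of a small convex program in the couplings. Unless P = NP, the guarantee extends neither to approximation in the Frobenius norm nor to potentials of logarithmic order.

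## 1. Introduction

Novikov et al. (2014) proposed to do inference in a Markov random field (MRF) by treating it as a tensor in the TT-format. They proved that the energy of a low-order model has polynomial TT-ranks. They also observed experimentally that the ranks of the unnormalized distribution can be huge, and designed a partition function algorithm that avoids building this tensor. They bounded the absolute error of that algorithm, but not the ranks that determine its running time.

This leaves two basic questions. Which MRFs have a Gibbs tensor of low rank? And if the rank is low, can an algorithm take advantage of it?

The second question is not answered by the mere existence of a decomposition. The all-ones tensor with one huge hidden entry has TT-rank 2, yet its sum cannot be estimated from a few entries. Methods that build a decomposition step by step face another obstacle: low ranks of the final tensor need not control the intermediate ones.

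We answer both questions for pairwise MRFs, with accuracy measured entrywise. Let the model have $n$ variables with $d$ labels each, and let $\lambda$ bound the total pairwise interaction at a variable. If the Gibbs tensor is within a factor $\Gamma$ of a tensor of TT-rank $R$, our algorithm approximates the partition function within $1\pm\varepsilon$ in time

$$(2R\Gamma)^{O(d^2\log^2(2+\lambda))}\,(nd/\varepsilon)^{O(1)}.$$

The bound is polynomial for fixed $d$ and $\lambda$, and remains quasi-polynomial when $\lambda$ is polynomial in $n$. The approximating tensor may be very crude, for example with $\Gamma=n^{10}$, and its cores may have arbitrary signs. No correlation decay is assumed.

The contributions of this paper are:

- A convex program, the *width* $w$ of a coupling matrix, that determines the approximate rank of the Gibbs tensor across a cut (Theorem 1). The main step is the lower bound, which shows that cancellations between cores save at most a polynomial amount.
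- A deterministic approximation scheme whose running time is $e^{O(w)}$ times a polynomial (Theorem 2). Together with Theorem 1 it gives the main result (Theorem 3).
- Hardness results showing that neither entrywise accuracy nor the restriction on the order of the potentials can simply be dropped (Proposition 1).

Section 2 discusses earlier work, and Sections 3 and 4 fix the definitions. Section 5 introduces the width and states the rank bounds. Section 6 presents the algorithm, and Section 7 gives examples and limits. The proofs for Section 5 are in the supplementary material at the end.

## 2. Related work

The closest work falls into three groups: tensor methods for inference, tractable classes of MRFs, and the sources of our techniques.

The TT-format (Oseledets, 2011) and the Hierarchical Tucker format (Hackbusch & Kühn, 2009) underlie many inference methods. Examples after Novikov et al. (2014) include the contraction algorithm of Pan et al. (2020) and the cross approximation of exponentiated energies by Schmid et al. (2026). Rigorous results exist for special ensembles, such as random networks with a positive bias (Jiang et al., 2024). Glasser et al. (2019) show that, for exact representation of general distributions, signed cores can be far more compact than nonnegative ones. We know of no earlier guarantee for pairwise MRFs whose structural hypothesis is only that a low-rank approximation exists.

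Exact dynamic programming handles small treewidth (Lauritzen & Spiegelhalter, 1988), and rank-width (Oum & Seymour, 2006) measures cuts by matrix rank instead of size. Small cutwidth implies fast mixing of the Gibbs sampler (Berger et al., 2005). Splitting the whole coupling matrix into a low-rank part and a part of small cut norm goes back to Frieze & Kannan (1999), and Risteski (2016) obtains additive approximations of $\log Z$ for dense and low threshold rank models. Eldan (2020) bounds the mean-field error by an optimized sum of logarithms of eigenvalues, which resembles our width. Koehler et al. (2022) give a randomized approximation scheme when the whole matrix has few outlying eigenvalues. Our width constrains only the blocks that cross the cuts, and it comes with a converse: it is small whenever a low-rank approximation exists.

Our compression step is the greedy form of Maurey's lemma (Pisier, 1981), closely related to kernel herding (Chen et al., 2010). Yin & Zhang (2026) recently used such a step for deterministic counting at high temperature. The nonnegative factorization uses positive random features (Choromanski et al., 2021). The lower bound starts from a quantitative form of tropical rank (Develin et al., 2005). It also uses the Gaussian truncation familiar from proofs of Grothendieck's inequality (Alon & Naor, 2006) and a zonotope estimate in the spirit of Ball (1991). Lee & Shraibman (2009) approximate the approximate rank of a sign matrix by a convex program as large as the matrix. Our matrices have exponential size and exponential dynamic range, whereas the program has $O(nd)$ variables.

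## 3. Notation

Logarithms are natural unless a base is shown, and $\log_+t=\max(\log t,0)$. For a vector, $|v|$ is the Euclidean norm. For a matrix, $\|A\|_2$ is the spectral norm, $\|A\|_F$ is the Frobenius norm, and

$$\|A\|_{\infty\to1}=\max\{\xi^\top A\eta:\ \|\xi\|_\infty,\|\eta\|_\infty\le1\}.$$

Inequalities between arrays are entrywise. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants unless stated otherwise. We assume $n,d\ge2$ and $\varepsilon\in(0,1)$. As is usual for tensor algorithms, running times count operations on real numbers, including elementary functions and rounding, and an SVD has cubic cost.

## 4. TT-format and entrywise accuracy

Let $\mathbf A$ be a tensor with indices $x_1,\dots,x_n$. For $S\subset\{1,\dots,n\}$, the *unfolding* $\mathbf A_S$ is the matrix whose rows are indexed by the variables in $S$ and whose columns are indexed by the others. A tensor has a TT-representation with ranks at most $R$ if and only if its unfoldings along the prefixes $\{1,\dots,i\}$ all have rank at most $R$ (Oseledets, 2011, Th. 2.1).

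A *dimension tree* $\mathcal T$ is a rooted binary tree whose leaves are the singletons $\{i\}$ and whose other nodes are the unions of their two children. Its *cuts* are the internal nodes other than the root. The TT-format corresponds to the *chain*, for which we count all proper prefixes as cuts. In a tree tensor network with bond dimension $R$, the unfolding along every cut has rank at most $R$.

For a positive matrix $P$ and $\Gamma\ge1$, define

$$\operatorname{rank}_\Gamma(P)=\min\{\operatorname{rank}M:\ P\le M\le\Gamma P\}.$$

Define $\operatorname{rank}^+_\Gamma(P)$ in the same way with the nonnegative rank. Neither quantity changes when rows and columns are multiplied by positive numbers. Entrywise accuracy is the standard notion that preserves all conditional probabilities, however unlikely the evidence (Chan & Darwiche, 2005).

## 5. Pairwise MRFs as tensors

Let $x_i\in\{0,\dots,d-1\}$. The energy, the Gibbs tensor and the partition function are

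$$\mathbf E(x)=\sum_i\theta_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j),\qquad \widehat{\mathbf P}=e^{-\mathbf E},\qquad Z=\sum_x\widehat{\mathbf P}(x).$$

All potentials are finite, and we write $\theta_{ji}(a',a)=\theta_{ij}(a,a')$. By changing the unary potentials we may assume that $\theta_{ij}$ vanishes when either argument is $0$. The *strength* of the model is

$$\lambda=\max_{i,a}\sum_{j\ne i}\sum_{a'}|\theta_{ij}(a,a')|.$$

It does not involve the unary potentials.

Encode a partial labeling $x$ by the vector $\phi(x)$ of indicators $[x_i=a]$, $a\ge1$. For a set $S$, let $J_S$ be the matrix with rows $(i,a)$, $i\in S$, columns $(j,a')$, $j\notin S$, and entries $-\theta_{ij}(a,a')$. Its rows and columns have $\ell_1$-norm at most $\lambda$. Up to positive row and column factors, $\widehat{\mathbf P}_S$ is the matrix

$$K(x,y)=\exp\big(\phi(x)^\top J_S\,\phi(y)\big).\tag{1}$$

### 5.1. The width of a coupling matrix

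Put $F(s)=\log s-1+1/s$ for $s\ge1$ and $F(s)=0$ for $s\le1$. This function is nondecreasing and continuously differentiable.

A *scaling* of an $m\times m'$ matrix $J$ is a pair of positive diagonal matrices $D=\operatorname{diag}(\mu_i)$ and $D'=\operatorname{diag}(\nu_j)$. Write the thin SVD as

$$D^{-1}JD'^{-1}=U\operatorname{diag}(s)V^\top,\qquad s_1\ge s_2\ge\dots>0.$$

With $\alpha(\xi)=U^\top D\xi$ and $\beta(\eta)=V^\top D'\eta$ we have

$$\xi^\top J\eta=\sum_as_a\,\alpha_a(\xi)\,\beta_a(\eta).\tag{2}$$

The *width* of $J$ is

$$w(J)=\inf_{D,D'}\Phi(D,D'),\qquad \Phi(D,D')=\tfrac12\|D\|_F^2+\tfrac12\|D'\|_F^2+\sum_aF(s_a).\tag{3}$$

For a dimension tree, $w_{\mathcal T}$ denotes the maximum of $w(J_S)$ over its cuts.

**Lemma 1.** *Let the rows and columns of $J$ have $\ell_1$-norm at most $\lambda$.*

*(a) The function $\Phi$ is convex in $(\log\mu,\log\nu)$. A scaling with $\Phi\le w(J)+1$ can be found in time polynomial in $m+m'$ and $\log(2+\lambda)$.*

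*(b) Passing to a submatrix does not increase $w$, and deleting zero rows or columns does not change it. Moreover, $w(\operatorname{diag}(t_i))=\sum_i\log(1+|t_i|)$.*

*(c) If $\operatorname{rank}(J-A)\le r$, then $w(J)\le2\|A\|_{\infty\to1}+r+r\log_+(2\|J\|_{\infty\to1})$.*

Thus the width charges weak couplings linearly and strong low-rank couplings logarithmically.

### 5.2. Ranks of the Gibbs tensor

**Theorem 1.** *For every pairwise MRF, every nonempty proper subset $S$ of the variables and every $\Gamma\ge1$,*

$$w(J_S)\le C\,d^2\log^2(2+\lambda)\,\log\!\big(2\Gamma\operatorname{rank}_\Gamma(\widehat{\mathbf P}_S)\big),\tag{4}$$

$$\operatorname{rank}^+_{1+\varepsilon}(\widehat{\mathbf P}_S)\le e^{C(w(J_S)+1)}\,\varepsilon^{-6}\,n\log d.\tag{5}$$

For fixed $d$ and $\lambda$, the two bounds combine to give

$$\operatorname{rank}^+_{1+\varepsilon}(\widehat{\mathbf P}_S)\le\big(2\Gamma\operatorname{rank}_\Gamma(\widehat{\mathbf P}_S)\big)^{O(1)}\,n\,\varepsilon^{-6}.$$

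A crude signed factorization can therefore be replaced, at polynomial cost, by an accurate nonnegative one. Novikov et al. read the inner indices of a tensor train as hidden variables. Across any single cut, this reading can thus be made literal. Nothing similar holds for general positive matrices, since every matrix with entries in $[1,2]$ has $\operatorname{rank}_2=1$.

For the whole train we obtain a characterization up to polylogarithmic factors.

**Corollary 1.** *Let $\mathcal T$ be the chain, and let $R$ be the least maximal TT-rank of a tensor $\mathbf Q$ with $\widehat{\mathbf P}\le\mathbf Q\le(1+\varepsilon)\widehat{\mathbf P}$. With $\ell=\log(nd(2+\lambda)/\varepsilon)$,*

$$\frac{w_{\mathcal T}}{Cd^2\log^2(2+\lambda)}\le\log(4R)\le C(w_{\mathcal T}+\ell)\,\ell^2.$$

## 6. Partition function

Like the algorithm of Novikov et al., ours alternates exact multiplication with compression and never builds $\widehat{\mathbf P}$. It stores each intermediate result as a weighted list of partial labelings. Compression has a small relative error for every labeling of the remaining variables, so later steps cannot amplify the error.

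### 6.1. The algorithm

We first divide the cube into cells within which the interaction is weak.

**Lemma 2.** *Let a scaling of $J$ satisfy $\Phi\le W$, where $W\ge1$. Then at most $6W$ of the $s_a$ exceed $2$. There are efficiently computable maps $c,u,v$ such that, for all $\xi\in[-1,1]^m$ and $\eta\in[-1,1]^{m'}$,*

$$\xi^\top J\eta=\langle c(\xi),\beta(\eta)\rangle+\langle u(\xi),v(\eta)\rangle,\qquad |u(\xi)|^2,\ |v(\eta)|^2\le6W,$$

*and $c$ takes at most $e^{15W}$ values.*

*Proof.* We have $|\alpha|^2,|\beta|^2\le2W$. The number $k$ of singular values above $2$ is at most $W/F(2)\le6W$. For $a\le k$ let $c_a$ be $s_a\alpha_a$ rounded toward zero to an integer, and for $a>k$ let $c_a=0$.

Put $u_a=s_a\alpha_a-c_a$ and $v=\beta$. Then (2) gives the identity, and $|u|^2\le k+8W\le14W$. Multiplying $u$ by $7^{-1/4}$ and $v$ by $7^{1/4}$ makes both squared norms at most $\sqrt{28}\,W\le6W$.

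The integer vector $c$ satisfies $\sum_{a\le k}c_a^2/s_a^2\le2W$. The number of such vectors is at most

$$e^{2W}\prod_{a\le k}\sum_{z\in\mathbb Z}e^{-z^2/s_a^2}\le e^{2W}\prod_{a\le k}(1+\sqrt\pi s_a)\le e^{2W}\prod_{a\le k}es_a\le e^{3W+2k}\le e^{15W},$$

where we used $\log s_a\le F(s_a)+1$. ∎

A *cell* is a set on which $c$ is constant. Within a cell, a few points can stand in for all the others.

**Lemma 3.** *In the setting of Lemma 2, take finitely many points $\xi\in[-1,1]^m$ with weights $\omega_\xi>0$, and let $\delta\in(0,1)$. One can compute weights $\omega'_\xi\ge0$, at most $e^{15W}\lceil e^{24W}/\delta^2\rceil$ of them nonzero, such that*

$$1-\delta\le\frac{\sum_\xi\omega'_\xi\,e^{\xi^\top J\eta}}{\sum_\xi\omega_\xi\,e^{\xi^\top J\eta}}\le1+\delta\qquad\text{for all }\eta\in[-1,1]^{m'}.$$

*The computation is deterministic and takes time polynomial in the input size, $e^W$ and $1/\delta$.*

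*Proof.* It suffices to treat each cell separately. There the factor $e^{\langle c,\beta\rangle}$ cancels, and we may normalize the weights to sum to one.

The feature map $\psi(u)=\bigoplus_{t\ge0}u^{\otimes t}/\sqrt{t!}$ satisfies $\langle\psi(u),\psi(v)\rangle=e^{\langle u,v\rangle}$. Put $\bar\psi=\sum_\xi\omega_\xi\psi(u(\xi))$ and $\Delta_0=0$. For $t=1,\dots,N$, choose the point $\xi_t$ of the cell that minimizes the norm of

$$\Delta_t=\Delta_{t-1}+\psi(u(\xi_t))-\bar\psi.$$

These norms are computed from the numbers $e^{\langle u(\xi),u(\xi')\rangle}$.

If $\xi_t$ were drawn according to $\omega$, the increment would have mean zero and second moment at most $e^{6W}$. The greedy choice is at least as good, so $\|\Delta_N\|^2\le Ne^{6W}$. Give each chosen point weight $1/N$, counted with multiplicity. The error at $v=v(\eta)$ is

$$|\langle\Delta_N,\psi(v)\rangle|/N\le e^{6W}/\sqrt N,$$

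while the exact value $\langle\bar\psi,\psi(v)\rangle$ is at least $e^{-6W}$. Take $N=\lceil e^{24W}/\delta^2\rceil$. ∎

Write $\mathbf E_S$ for the sum of the potentials inside $S$, and $\mathbf E_{S',S''}$ for the sum of those between disjoint sets $S'$ and $S''$.

> **Algorithm 1.** Approximate the partition function
>
> **Input:** a pairwise MRF, a dimension tree $\mathcal T$, accuracy $\varepsilon$.
>
> 1. For every leaf $\{i\}$, let $\mathcal L_{\{i\}}$ contain each label $x_i$ with weight $e^{-\theta_i(x_i)}$.
> 2. Visit the internal nodes from the bottom up. At a node $S$ with children $S',S''$:
>    - For all $(x',\omega')\in\mathcal L_{S'}$ and $(x'',\omega'')\in\mathcal L_{S''}$, put the labeling $(x',x'')$ into $\mathcal L_S$ with weight $\omega'\omega''e^{-\mathbf E_{S',S''}(x',x'')}$.
>    - Unless $S$ is the root, find a scaling of $J_S$ by Lemma 1(a). Compress $\mathcal L_S$ by Lemma 3, using the points $\phi(x)$, $W=\max(1,\Phi)$ and $\delta=\varepsilon/(2n)$.
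> 3. Return the total weight $\tilde Z$ of the list at the root.

### 6.2. Analysis of Algorithm 1

**Theorem 2.** *For every pairwise MRF and every dimension tree, Algorithm 1 returns $\tilde Z$ with $|\tilde Z-Z|\le\varepsilon Z$. Its running time is*

$$e^{O(w_{\mathcal T})}\cdot\operatorname{poly}\big(n,d,1/\varepsilon,\log(2+\lambda)\big).$$

*Proof.* For a labeling $y$ of the complement $S^c$, define the exact and the stored message

$$f_S(y)=\sum_xe^{-\mathbf E_S(x)-\mathbf E_{S,S^c}(x,y)},\qquad \tilde f_S(y)=\sum_{(x,\omega)\in\mathcal L_S}\omega\,e^{-\mathbf E_{S,S^c}(x,y)}.$$

We show by induction that $(1-\delta)^{|S|-1}\le\tilde f_S/f_S\le(1+\delta)^{|S|-1}$. At a leaf the messages coincide. At an internal node,

$$f_S(y)=\sum_{x''}e^{-\mathbf E_{S''}(x'')-\mathbf E_{S'',S^c}(x'',y)}f_{S'}(x'',y).$$

Replace $f_{S'}$ by $\tilde f_{S'}$ and exchange the sums. The result is

$$\sum_{(x',\omega')\in\mathcal L_{S'}}\omega'e^{-\mathbf E_{S',S^c}(x',y)}f_{S''}(x',y).$$

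Replacing $f_{S''}$ by $\tilde f_{S''}$ now gives the message of the uncompressed list at $S$. All coefficients are positive, so the error factors of the two replacements multiply. Compression contributes one more factor in $[1-\delta,1+\delta]$, which completes the induction.

At the root, the messages are $Z$ and $\tilde Z$, and $1-\varepsilon\le(1-\delta)^n\le(1+\delta)^n\le1+\varepsilon$.

Every stored list has at most $\max\big(d,\ e^{O(w_{\mathcal T}+1)}n^2/\varepsilon^2\big)$ entries. Every step is polynomial in this number and in $n$, $d$, $\log(2+\lambda)$. ∎

Substituting (4) into Theorem 2 gives the main result.

**Theorem 3.** *Suppose that $\operatorname{rank}_\Gamma(\widehat{\mathbf P}_S)\le R$ for every cut $S$ of $\mathcal T$. This holds, in particular, if some tensor network $\mathbf Q$ on $\mathcal T$ with bond dimension $R$ satisfies $\widehat{\mathbf P}\le\mathbf Q\le\Gamma\widehat{\mathbf P}$. Then Algorithm 1 computes $Z$ with relative error $\varepsilon$ in time*

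$$(2R\Gamma)^{Cd^2\log^2(2+\lambda)}\,(nd/\varepsilon)^C.$$

The algorithm receives none of $R$, $\Gamma$ and $\mathbf Q$, and its answer is accurate whether or not the hypothesis holds.

Evidence is imposed by deleting labels from the leaf lists, which leaves the proof unchanged. Hence the probability of any partial labeling, conditioned on any other, can be computed with relative error $\varepsilon$ within the same time bound.

## 7. Examples and limits

### 7.1. Long-range models

Take $d=2$ and $\theta_{ij}(1,1)=A_{ij}+L_{ij}$. Suppose that $|A_{ij}|\le c/|i-j|^2$, that $L$ has polynomially bounded entries, and that every block $(L_{ij})_{i\le t<j}$ has rank at most $r$.

The entries of $A$ crossing a prefix have total magnitude at most $c(1+\log n)$. Lemma 1(c) therefore gives $w_{\mathcal T}=O(\log n)$ for the chain when $c$ and $r$ are fixed. By Theorem 2 these models have a deterministic fully polynomial approximation scheme, for arbitrary signs and fields.

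The class contains the inverse-square ferromagnet on both sides of its phase transition (Fröhlich & Spencer, 1982). Its members can have treewidth $n-1$ and linearly many large eigenvalues.

### 7.2. Grids

Consider a homogeneous Ising model on the $N\times N$ grid with a fixed nonzero coupling, as in the rank experiment of Novikov et al. Every dimension tree has a node containing between a third and two thirds of the variables, and $\Omega(N)$ edges leave this set $S$. Since the degrees are bounded, $J_S$ contains a nonsingular diagonal submatrix of size $\Omega(N)$.

Lemma 1(b) and (4) give $R\Gamma\ge e^{\Omega(N)}$, with a constant depending on the coupling. So an entrywise approximation needs exponential rank at every fixed temperature and in every ordering, even if errors by a factor $e^{o(N)}$ are allowed.

### 7.3. Weaker accuracy and higher order

For $d=2$, constant $R$ and $\Gamma$, and $\lambda=O(\log n)$, the bound of Theorem 3 is polynomial. This special case already fails under two natural relaxations.

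**Proposition 1.** *Unless P = NP, neither class below has an algorithm that always approximates $Z$ within $1\pm\frac12$ and runs in polynomial time on the inputs with the stated property.*

*(i) Binary pairwise MRFs with $\lambda=O(\log n)$. The property is that $\widehat{\mathbf P}$ is within $1/n$ of the indicator of a single labeling, in the $\ell_1$-norm and hence in the Frobenius norm.*

*(ii) Binary MRFs with polynomially many potentials of order $O(\log n)$, whose total magnitude at each variable is $O(\log n)$. The property is that $1\le\widehat{\mathbf P}\le2$.*

*Proof.* For 3-CNF formulas in which every variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses (Feige, 1998). We construct MRFs that have the stated property in the second case, and a much larger $Z$ in the first. Running the algorithm with a polynomial time limit then distinguishes the cases.

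(i) The standard reduction to independent sets gives a graph with $n$ vertices and degree at most 6. Its independence number is $n/3$ in the first case and at most $(1/3-2\kappa)n$ in the second, for a constant $\kappa>0$. For a vertex set $X$ spanning $e(X)$ edges, put

$$-\mathbf E(X)=\frac{3\log n}{\kappa}\left(\frac{|X|^2}{n}-\Big(\frac13-\kappa\Big)|X|-e(X)\right).$$

This energy is pairwise with $\lambda=O(\log n)$. In the first case $Z\ge n^n$.

In the second case $|X|\le(1/3-2\kappa)n+e(X)$, so $|X|^2/n\le(1/3-2\kappa)|X|+e(X)$. Hence $\widehat{\mathbf P}(X)\le n^{-3|X|}$. The empty set has weight 1, and all other sets together have weight at most $1/n$.

(ii) Let the formula have $n$ variables, and put a constant-degree regular expander on its $5n/3$ clauses. Let $-\mathbf E(x)$ be $2n$ times the fraction of walks on $t$ vertices that visit only clauses satisfied by $x$. Each walk contributes one potential of order at most $3t$, and the potentials at a variable have total magnitude at most $6t$.

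In the first case $Z\ge e^{2n}$. In the second case the fraction is $e^{-\Omega(t)}$ for every $x$, by the expander walk bound (Hoory et al., 2006). Some $t=O(\log n)$ then gives $1\le\widehat{\mathbf P}\le2$ and $Z\le2^{n+1}$. ∎

## 8. Conclusion

For pairwise MRFs with bounded strength and a bounded number of labels, the existence of a compact, entrywise accurate tensor network implies efficient inference. The relevant ranks can be estimated from the couplings by convex optimization.

The constants in our exponents are very large, so the result concerns complexity and does not by itself give a practical method. Three questions remain open here: whether the exponent in Theorem 3 can be made independent of $\lambda$, whether the polylogarithmic gap in Corollary 1 is necessary, and whether a good dimension tree can be found efficiently.

## References

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

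Ball, K. Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 327, 1991.

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 131, 2005.

Chan, H. and Darwiche, A. A distance measure for bounding probabilistic belief change. *Int. J. Approx. Reasoning*, 38, 2005.

Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding. In *UAI*, 2010.

Choromanski, K., et al. Rethinking attention with Performers. In *ICLR*, 2021.

Develin, M., Santos, F., and Sturmfels, B. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, 2005.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 45, 1998.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

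Fröhlich, J. and Spencer, T. The phase transition in the one-dimensional Ising model with 1/r² interaction energy. *Comm. Math. Phys.*, 84, 1982.

Glasser, I., Sweke, R., Pancotti, N., Eisert, J., and Cirac, J. I. Expressive power of tensor-network factorizations for probabilistic modeling. In *NeurIPS*, 2019.

Hackbusch, W. and Kühn, S. A new scheme for the tensor representation. *J. Fourier Anal. Appl.*, 15, 2009.

Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

Jiang, J., Chen, J., Schuch, N., and Hangleiter, D. Positive bias makes tensor-network contraction tractable. arXiv:2410.05414, 2024.

Koehler, F., Lee, H., and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

Lauritzen, S. and Spiegelhalter, D. Local computations with probabilities on graphical structures and their application to expert systems. *J. Roy. Statist. Soc. B*, 50, 1988.

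Lee, T. and Shraibman, A. An approximation algorithm for approximation rank. In *CCC*, 2009.

Novikov, A., Rodomanov, A., Osokin, A., and Vetrov, D. Putting MRFs on a Tensor Train. In *ICML*, 2014.

Oseledets, I. V. Tensor-Train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

Oum, S. and Seymour, P. Approximating clique-width and branch-width. *J. Combin. Theory B*, 96, 2006.

Pan, F., Zhou, P., Li, S., and Zhang, P. Contracting arbitrary tensor networks: general approximate algorithm and applications in graphical models and quantum circuit simulations. *Phys. Rev. Lett.*, 125, 2020.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Pisier, G. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

Risteski, A. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. In *COLT*, 2016.

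Schmid, L., Sulz, D., Chimmalgi, S., and Schmalen, L. A tensor-train framework for Bayesian inference in high-dimensional systems: applications to MIMO detection and channel decoding. arXiv:2604.05890, 2026.

Yin, Y. and Zhang, X. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741, 2026.

---

# Supplementary material

## A. Proof of Lemma 1

Write $B=D^{-1}JD'^{-1}$ and $p_a=s_aF'(s_a)=\max(1-1/s_a,0)$. The sum $\sum_aF(s_a)$ is the trace of a continuously differentiable function of $BB^\top$. Differentiating it gives

$$\frac{\partial\Phi}{\partial\log\mu_i}=\mu_i^2-\sum_ap_aU_{ia}^2,\qquad\frac{\partial\Phi}{\partial\log\nu_j}=\nu_j^2-\sum_ap_aV_{ja}^2.\tag{6}$$

**(a)** For a fixed nonzero matrix $A$, the function $\log\|e^XAe^Y\|_2$ is convex in the real diagonal matrices $X,Y$. This follows from the three lines theorem, because the norm of $e^{X+zX'}Ae^{Y+zY'}$ depends only on $\operatorname{Re}z$. Applying this to the exterior powers of $J$ shows that

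$$\sum_a\log_+(s_a/t)=\max_{k\ge0}\big(\log\|\wedge^kB\|_2-k\log t\big)$$

is convex in $(\log\mu,\log\nu)$. Since $F(s)=\int_1^\infty\log_+(s/t)\,t^{-2}\,dt$, the function $\Phi$ is convex too.

Let $N=m+m'$. Since $\|J\|_2\le\lambda$, we have $W_0:=\Phi(I,I)\le N(1+\log(1+\lambda))$. A scaling with $\Phi\le W_0$ has all its squared entries at most $2W_0$. Raising the entries below $N^{-1/2}$ to that value increases no singular value, and increases $\Phi$ by at most $1/2$.

It therefore suffices to minimize $\Phi$ within $1/2$ over the box $1/N\le\mu_i^2,\nu_j^2\le2W_0$. There the derivatives (6) are at most $2W_0+1$ in absolute value. Projected gradient descent in the logarithmic coordinates thus needs polynomially many steps.

**(b)** Restricting a scaling to a submatrix increases neither the Frobenius terms nor the singular values. A zero row or column can be given an arbitrarily small scale. For a diagonal matrix with nonzero entries $t_i$, take $\mu_i^2=\nu_i^2=|t_i|/(1+|t_i|)$. The singular values are then $1+|t_i|$ and (6) vanishes. By convexity this is a minimizer, and its value is $\sum_i\log(1+|t_i|)$.

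**(c)** We use Grothendieck's factorization theorem (see Pisier, 2012): every real matrix $A$ has a scaling with $\|D_A\|_F=\|D'_A\|_F=1$ and $\|D_A^{-1}AD_A'^{-1}\|_2\le2\|A\|_{\infty\to1}$.

For $J\ne0$, take $D^2=2\|A\|_{\infty\to1}D_A^2+rD_J^2$, and define $D'$ in the same way. Then $\|D^{-1}AD'^{-1}\|_2\le1$, so at most $r$ of the $s_a$ exceed $1$. If $r\ge1$, each of them is at most $2\|J\|_{\infty\to1}$. Now use $F\le\log_+$. ∎

## B. Proof of the lower bound (4)

Low rank excludes large diagonally dominant submatrices (B.1). This property survives when binary vectors are replaced by real ones (B.2). For real vectors, an optimal scaling produces such a submatrix unless the width is small (B.3).

### B.1. Dominant systems

Let $\tau\ge1$. A *$\tau$-system* for $J$ in $X\times Y$ is a finite family of at least $e^\tau$ pairs $(\xi_t,\eta_t)\in X\times Y$, together with real numbers $g_t$, such that

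$$\xi_t^\top J(\eta_{t'}-\eta_t)\le g_{t'}-g_t-\tau\qquad\text{for all }t\ne t'.\tag{7}$$

With $f_t=\xi_t^\top J\eta_t-g_t$, this says that $\xi_t^\top J\eta_{t'}-f_t-g_{t'}$ is zero on the diagonal and at most $-\tau$ elsewhere. The notion is therefore invariant under transposition. We call $J$ *$\tau$-free* on $X\times Y$ if it has no $\tau$-system there.

**Lemma 4.** *Let $R=\operatorname{rank}_\Gamma(\widehat{\mathbf P}_S)$, let $b\ge2$ be an integer, and put $q=4b^2(d-1)^2$. Then $b^2J_S$ is $\tau_0$-free on $\{\pm1\}^m\times\{\pm1\}^{m'}$ for $\tau_0=q\log(2R\Gamma)$.*

*Proof.* Given a sign vector $\xi$, define labelings $x^{(1)},\dots,x^{(d-1)}$ by setting $x^{(a)}_i=a$ if $\xi_{(i,a)}=1$, and $x_i^{(a)}=0$ otherwise. Then $\xi=2\sum_a\phi(x^{(a)})-\mathbf 1$. Define $y^{(a')}$ from $\eta$ in the same way. Up to positive row and column factors, the matrix $\exp(b^2\xi^\top J_S\eta)$ equals

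$$\prod_{a,a'}K(x^{(a)},y^{(a')})^{4b^2},$$

with $K$ as in (1). Replace each of these $q$ factors by its rank-$R$ approximation. Rank is submultiplicative under entrywise products, so we obtain a matrix $M$ of rank at most $R^q$ with

$$1\le M(\xi,\eta)\,e^{-b^2\xi^\top J_S\eta}\le\Gamma^q.$$

A $\tau_0$-system would have at least $R^q+1$ pairs. Keep exactly that many. The matrix with entries $M(\xi_t,\eta_{t'})e^{-f_t-g_{t'}}$ has diagonal entries at least $1$. Its other entries are positive and at most $\Gamma^qe^{-\tau_0}=(2R)^{-q}$. It is strictly diagonally dominant and so has rank $R^q+1$, a contradiction. ∎

### B.2. From sign vectors to the solid cube

**Lemma 5.** *Let the rows of $J$ have $\ell_1$-norm at most $\lambda$, let $Y\subset[-1,1]^{m'}$, and put $j=\lceil\log_2(2+\lambda)\rceil$. If $J$ is $\tau$-free on $\{\pm1\}^m\times Y$, then it is $70j\tau$-free on $[-1,1]^m\times Y$.*

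*Proof.* Suppose that $(\xi_t,\eta_t)_{t\in I}$ is a $70j\tau$-system, and put $h_t=J\eta_t\in[-\lambda,\lambda]^m$. We pass to a subfamily in which the $h_t$ are so close together that the $\xi_t$ can be rounded.

Put $N=\lceil e^\tau\rceil$, so that $N^2\le e^{4\tau}$. We use Hoeffding's inequality in the following form: if $\sigma$ has independent $\pm1$ coordinates, then

$$\Pr\big(\langle\sigma-\mathbb E\sigma,v\rangle\ge z\big)\le e^{-z^2/(2|v|^2)}\qquad(z>0).\tag{8}$$

*Step 1: bisection.* We maintain a box $Q$, initially $[-\lambda,\lambda]^m$. Let $c$ be its center, and let $\sigma_t=\operatorname{sign}(h_t-c)$, with $\operatorname{sign}0=1$. Put

$$\Delta(t,t')=2\sum_{i:\ \sigma_{t,i}\ne\sigma_{t',i}}|h_{t',i}-c_i|.$$

Then

$$\langle\sigma_t,h_{t'}-h_t\rangle=\|h_{t'}-c\|_1-\|h_t-c\|_1-\Delta(t,t').$$

Draw an arc $t\to t'$ whenever $\Delta(t,t')<\tau$, loops included. On a set of indices with no arcs between distinct members, the pairs $(\sigma_t,\eta_t)$ satisfy (7). Such a set therefore has fewer than $e^\tau$ members.

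If the largest out-degree is $k$, Turán's theorem provides such a set of size at least $|I|/(2k)$. Hence some $t$ has at least $|I|/(2e^\tau)\ge e^{-2\tau}|I|$ out-neighbors. Replace $I$ by these neighbors, and replace $Q$ by

$$\{z\in Q:\ \sigma_{t,i}(z_i-c_i)\ge0\text{ for all }i\}.$$

Consider the $\ell_1$-distance from a surviving $h_{t'}$ to the box. Coordinates with $\sigma_{t',i}=\sigma_{t,i}$ contribute the same amount as before. Every other coordinate contributes $|h_{t',i}-c_i|$. So the distance grows by less than $\tau/2$.

After $j$ rounds the box has half-width at most $1$, and at least $e^{68j\tau}$ indices remain. For these, with $c$ the final center,

$$h_t=c+u_t+e_t,\qquad\|u_t\|_\infty\le1,\qquad\|e_t\|_1\le j\tau/2.$$

*Step 2: Euclidean clustering.* Suppose that $N$ of the $u_t$ have pairwise squared distances greater than $128j\tau$. For each of them, draw a vector $\sigma_t$ of independent signs with mean $u_t$. By (8) and a union bound over fewer than $e^{4\tau}$ pairs, some outcome satisfies, for all $t\ne t'$,

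$$\langle\sigma_t,u_{t'}-u_t\rangle\le\langle u_t,u_{t'}-u_t\rangle+\tfrac14|u_{t'}-u_t|^2=\tfrac12|u_{t'}|^2-\tfrac12|u_t|^2-\tfrac14|u_{t'}-u_t|^2.$$

Also $\langle\sigma_t,e_{t'}-e_t\rangle\le j\tau$. So the pairs $(\sigma_t,\eta_t)$ form a $\tau$-system with $g_t=|u_t|^2/2$, which is impossible.

A maximal separated family thus has fewer than $e^\tau$ members. Consequently one ball of squared radius $128j\tau$ contains $u_t$ for at least $e^{67j\tau}\ge N$ indices. Keep $N$ of them.

*Step 3: rounding.* Now $|u_{t'}-u_t|^2\le512j\tau$. Draw vectors $\sigma_t$ of independent signs with means $\xi_t$. By (8) and the same union bound, some outcome satisfies $\langle\sigma_t-\xi_t,u_{t'}-u_t\rangle\le64j\tau$ for all pairs. Also $\langle\sigma_t-\xi_t,e_{t'}-e_t\rangle\le2j\tau$.

Replacing $\xi_t$ by $\sigma_t$ therefore reduces the original gap $70j\tau$ by at most $66j\tau$. This leaves a $\tau$-system in $\{\pm1\}^m\times Y$, a contradiction. ∎

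### B.3. Freeness bounds the width

**Lemma 6.** *There is an absolute integer constant $b\ge2$ with the following property. If $J$ is $\tau$-free on $[-b,b]^m\times[-b,b]^{m'}$, then $w(J)\le4006\,\tau$.*

*Proof.* Put $\Lambda_0=e^{1120}$. Choose $b\ge2$ so that a standard normal variable $g$ satisfies

$$\mathbb E\max(|g|-b,0)^2\le\frac1{3200\Lambda_0}.\tag{9}$$

We may assume that $J$ is nonzero and has no zero rows or columns. Then the infimum in (3) is attained. Indeed, the scales are bounded on a sublevel set of $\Phi$, and if one of them tended to zero there, $s_1$ would tend to infinity.

At a minimizer the derivatives (6) vanish:

$$\mu_i^2=\sum_ap_aU_{ia}^2,\qquad\nu_j^2=\sum_ap_aV_{ja}^2.\tag{10}$$

Put $T=\sum_ap_a$. Then $\|D\|_F^2=\|D'\|_F^2=T$, and so

$$w:=w(J)=\sum_a\big(p_a+F(s_a)\big)=\sum_a\log_+s_a.\tag{11}$$

For $\Lambda\ge2$ define

$$k(\Lambda)=\#\{a:s_a>\Lambda\},\qquad L(\Lambda)=\sum_a\log_+(s_a/\Lambda).$$

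Write $\langle z,z'\rangle_s=\sum_as_az_az'_a$. We call the balls of the corresponding norm $s$-balls. By (2), $\xi^\top J\eta=\langle\alpha(\xi),\beta(\eta)\rangle_s$.

*Step 1: a covering bound.* For a vector $c$ and a radius $\rho\ge\sqrt\tau$, let $\mathcal B(c,\rho)$ be the set of all $\beta(\eta)$, $\eta\in[-b,b]^{m'}$, for which some $\xi\in[-b,b]^m$ satisfies

$$\|\alpha(\xi)-\beta(\eta)-c\|_s\le\rho.$$

We claim that fewer than $e^\tau$ $s$-balls of radius $4\rho$ cover $\mathcal B(c,\rho)$.

Take points $\beta_t\in\mathcal B(c,\rho)$ at pairwise $s$-distances greater than $4\rho$, with partners $\alpha_t$. Put $g_t=\frac12\|\beta_t\|_s^2+\langle c,\beta_t\rangle_s$. For $v=\beta_{t'}-\beta_t$ we have

$$\langle\alpha_t,v\rangle_s\le\langle\beta_t+c,v\rangle_s+\rho\|v\|_s=g_{t'}-g_t-\tfrac12\|v\|_s^2+\rho\|v\|_s\le g_{t'}-g_t-4\rho^2.$$

Thus (7) holds, and there are fewer than $e^\tau$ such points. A maximal family of them gives the cover.

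*Step 2: large singular values.* We show that

$$L(\Lambda)\le3\tau+9k(\Lambda)\qquad\text{for every }\Lambda\ge2.\tag{12}$$

Let $k=k(\Lambda)$, which we may assume positive. Let $u_i\in\mathbb R^k$ consist of the first $k$ entries of row $i$ of $U$. Then $\sum_iu_iu_i^\top=I_k$. Since $p_a\ge1/2$ for $a\le k$, equation (10) gives $\mu_i^2\ge|u_i|^2/2$.

Consider the vectors $\xi$ with $\mu_i|\xi_i|\le|u_i|$ for all $i$. They lie in $[-b,b]^m$ and satisfy $|\alpha(\xi)|\le\sqrt k$. The first $k$ coordinates of $\alpha(\xi)$ fill the zonotope $\mathcal Z=\sum_i[-1,1]\,|u_i|u_i$. The zonotope volume formula, Hadamard's inequality and the Cauchy–Binet formula give

$$\operatorname{vol}\mathcal Z=2^k\sum_{|I|=k}|\det(u_i)_{i\in I}|\prod_{i\in I}|u_i|\ \ge\ 2^k\sum_{|I|=k}\big(\det(u_i)_{i\in I}\big)^2=2^k.$$

The same construction for $\beta$ gives a zonotope $\mathcal Z'$ of volume at least $2^k$.

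A ball of radius $r$ in $\mathbb R^k$ has volume at most $(18r^2/k)^{k/2}$. The function $c\mapsto\operatorname{vol}(\mathcal Z'\cap(\mathcal Z-c))$ has integral at least $4^k$ and vanishes for $|c|>2\sqrt k$. So for some $c$ it is at least $4^k/72^{k/2}=(2/9)^{k/2}$.

Extend this $c$ by zeros. Each point of the intersection is the projection of some $\beta(\eta)$ with a partner $\alpha(\xi)$ for which $\alpha-\beta-c$ vanishes in the first $k$ coordinates. The other coordinates contribute at most $4\Lambda k$ to $\|\alpha-\beta-c\|_s^2$. The intersection therefore lies in the projection of $\mathcal B(c,\rho)$, where $\rho^2=4\Lambda k+\tau$. By Step 1,

$$(2/9)^{k/2}\le e^\tau\,(288\rho^2/k)^{k/2}\prod_{a\le k}s_a^{-1/2}.$$

Taking logarithms gives

$$L(\Lambda)\le2\tau+k\log5184+k\log\Big(1+\frac\tau{4\Lambda k}\Big)\le3\tau+9k.$$

*Step 3: moderate singular values.* Let $k=k(\Lambda_0)$. We show that

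$$T\le100\tau+28k.\tag{13}$$

Assume $T>100\tau$, and put $\rho=\sqrt T/10\ge\sqrt\tau$ and $r=\rho/\sqrt{2\Lambda_0}$.

Let $z$ be a centered Gaussian vector with independent coordinates of variances $p_a$. By (10), every coordinate of $D^{-1}Uz$ and of $D'^{-1}Vz$ is standard normal. Obtain $\xi$ and $\eta$ by clipping these two vectors to $[-b,b]$. Before clipping, their images under $\alpha$ and $\beta$ both equal $z$. Hence, by (9),

$$\mathbb E|\alpha(\xi)-z|^2,\ \ \mathbb E|\beta(\eta)-z|^2\ \le\ \frac T{3200\Lambda_0}=\frac{r^2}{16}.$$

By Markov's inequality, with probability at least $1/2$ both distances are at most $r/2$. Call this the good event. On it, $|\alpha-\beta|\le r$.

The Euclidean ball of radius $r$ can be covered by at most $3^ke^{L(\Lambda_0)/2}$ $s$-balls of radius $\rho$. To see this, note that the coordinates after the first $k$ contribute at most $\Lambda_0r^2=\rho^2/2$ to the squared $s$-norm. In the first $k$ coordinates, take a maximal subset of the ball that is $\rho/\sqrt2$-separated in the $s$-norm. The $s$-balls of half this radius around its points have disjoint interiors and semi-axes $\frac r2\sqrt{\Lambda_0/s_a}\le\frac r2$. They lie in the Euclidean ball of radius $3r/2$, so there are at most $\prod_{a\le k}3\sqrt{s_a/\Lambda_0}$ of them.

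Apply Step 1 to each center of this cover. On the good event, $\beta(\eta)$ lies in a fixed union of at most $e^\tau3^ke^{L(\Lambda_0)/2}$ $s$-balls of radius $4\rho$.

The vector $z$ is supported on the coordinates with $s_a>1$, where the $s$-norm dominates the Euclidean norm. Projecting onto these coordinates, we see that on the good event $z$ lies in a fixed union of the same number of Euclidean balls of radius $4\rho+r/2\le\sqrt T/2$. For any center $c$,

$$\Pr\big(|z-c|^2\le T/4\big)\le e^{T/8}\,\mathbb Ee^{-|z-c|^2/2}\le e^{T/8}\prod_a(1+p_a)^{-1/2}\le e^{T/8}2^{-T/2}\le e^{-T/5}.$$

Here we used $1+p\ge2^p$ on $[0,1]$. A union bound and (12) now give

$$T/5\le\log2+\tau+k\log3+\tfrac12L(\Lambda_0)\le3.2\,\tau+5.6\,k,$$

which implies (13).

*Step 4: conclusion.* We have $\min(\log_+s_a,\log2)\le2p_a$ and $k(2)\le2T$. By (11) and (12),

$$w\le L(2)+2T\le3\tau+20T.$$

Equation (11) also gives $k(\Lambda_0)\le w/\log\Lambda_0=w/1120$. Substituting (13) yields $w\le2003\,\tau+w/2$. ∎

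### B.4. Completing the proof

Take $b$ from Lemma 6. By Lemma 4, the matrix $b^2J_S$ is $\tau_0$-free on sign vectors, with $\tau_0=O(d^2\log(2R\Gamma))$. Its rows and columns have $\ell_1$-norm at most $b^2\lambda$.

Apply Lemma 5 with $Y=\{\pm1\}^{m'}$, and then apply it to the transpose with $Y=[-1,1]^m$. This shows that $b^2J_S$ is $\tau$-free on the product of the solid cubes, with $\tau=O(\tau_0\log^2(2+\lambda))$. Equivalently, $J_S$ is $\tau$-free on $[-b,b]^m\times[-b,b]^{m'}$. Lemma 6 gives (4). ∎

## C. Proofs of the upper bounds

### C.1. Proof of (5)

Apply Lemma 2 to $J_S$ with $W=w(J_S)+1$. We factorize the rows in each of the at most $e^{15W}$ cells separately. Within a cell, up to positive row and column factors, the matrix (1) is

$$G(u,v)=e^{|u+v|^2/2}=\mathbb E\,e^{\langle\gamma,u\rangle}e^{\langle\gamma,v\rangle}\ \ge1,$$

where $\gamma$ is a standard Gaussian vector.

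Put $\delta=\varepsilon/3$ and $H=15W+\log(4/\delta)$. Let $\chi(t)=e^t$ for $t\le H$, and $\chi(t)=0$ otherwise. Under the measure tilted by $e^{\langle\gamma,u+v\rangle}$, the vector $\gamma$ has law $\mathcal N(u+v,I)$. Under that law, Markov's inequality gives

$$\Pr(\langle\gamma,u\rangle>H)\le e^{-H+\langle u,u+v\rangle+|u|^2/2}\le\delta/4,$$

and the same holds for $v$. So $\mathbb E\,\chi(\langle\gamma,u\rangle)\chi(\langle\gamma,v\rangle)$ lies between $(1-\delta/2)G$ and $G$.

The variable under this expectation takes values in $[0,e^{2H}]$, and the matrix has at most $d^n$ entries. By Hoeffding's inequality and a union bound, some average over $O(e^{4H}\delta^{-2}n\log d)$ samples of $\gamma$ is within $\delta/2$ of the expectation at every entry.

This average is a sum of nonnegative rank-one matrices, and it lies between $(1-\delta)G$ and $(1+\delta)G$. Dividing by $1-\delta$ and summing over the cells proves (5). ∎

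### C.2. Proof of Corollary 1

The lower bound follows from (4) with $\Gamma=2$.

For the upper bound, bisect the interval $\{1,\dots,n\}$ recursively. This gives $n-1$ intervals with at least two elements, at $\lceil\log_2n\rceil$ depths. Up to unary factors, $\widehat{\mathbf P}$ is the product over these intervals of the tensors $e^{\mathbf A}$, where $-\mathbf A$ is the energy between the two halves of the interval.

The coupling matrix of $\mathbf A$ is a submatrix of $J_S$ for a prefix $S$. It therefore has a scaling with $\Phi\le W=w_{\mathcal T}+1$. Split the sum (2) as $\mathbf A=\mathbf A_1+\mathbf A_2$, where $\mathbf A_1$ contains the $k\le6W$ terms with $s_a>2$. Then $|\mathbf A_2|\le4W$ and $|\mathbf A_1|\le n\lambda+4W$.

Each $\alpha_a$ and each $\beta_a$ is a sum of unary functions on one half of the interval, and a prefix splits at most one of the halves. Hence every prefix unfolding of $\mathbf A_1$ has rank at most $k+1$. For the same reason, every prefix unfolding of $\mathbf A_2$ has rank at most $nd+1$.

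A Taylor polynomial of degree $O(M+\log(1/\delta))$ approximates $e^t$ on $[-M,M]$ with relative error $\delta$. A polynomial of degree $q$, applied entrywise to a matrix of rank $r$, gives a matrix of rank at most

$$\binom{r+q}q\le\min\{(q+1)^r,\ (r+1)^q\}.$$

Take $\delta=\varepsilon/(10n)$. Use the first bound for $e^{\mathbf A_1}$ and the second for $e^{\mathbf A_2}$. The bound on $W_0$ in Section A gives $\log W=O(\ell)$. So both approximations have TT-ranks $\exp(O((W+\ell)\ell))$.

A prefix splits at most one interval at each depth, and the factors of the other intervals have rank one across it. The product of all the approximations therefore has TT-ranks $\exp(O((W+\ell)\ell^2))$. Its ratio to $\widehat{\mathbf P}$ lies between $(1-\delta)^{2n}$ and $(1+\delta)^{2n}$. Dividing it by $(1-\delta)^{2n}$ gives the required tensor $\mathbf Q$. ∎
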